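# The Price of Elasticity: Certifying List Sorting with Quantified Data Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic quantified data automata give up some expressive power so that list invariants can be checked automatically. We ask what this costs in the speed of the programs that can be certified. We consider comparison-based programs that sort $n$ distinct keys with a bounded number of pointers, which traverse lists one cell per step. A certificate is an invariant together with a ranking function that may depend on everything except the keys. If the pointers cut the lists into at most $s\ge 3$ segments, the best time that elastic automata can certify is $\Theta(n^{1+1/(s-2)})$, for every fixed number $k\ge2$ of quantified variables. In contrast, general quantified data automata certify time $O(n\log n)$ with a fixed number of pointers.

## 1 Introduction

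Choosing a language for invariants also chooses the programs that can be verified. When a program falls outside the language, one may hope to replace it with an equally efficient program that falls inside. In this paper, we show that this can be impossible, and we measure the loss.

Garg, Löding, Madhusudan and Neider [1] introduced *quantified data automata* (QDAs) to learn universally quantified invariants of lists and arrays. To reach decidable logics [2,3], they over-approximate these by *elastic* QDAs (EQDAs), which cannot test whether two quantified cells are adjacent. The sorting loops whose invariants they learn are those of insertion, selection and bubble sort, all of which are quadratic. We ask whether this is a coincidence: *how fast can a sorting program be, if elastic invariants are to certify it?*

The certificate must cover running time as well as correctness. Otherwise one could run merge sort under the invariant *true*, check the result, and fall back on insertion sort if the check fails. We therefore require a ranking function that sees the control state, the integer variables and the pointer positions, and that learns about the keys only through the invariant. This is how termination and time bounds are commonly proved for list programs [4,5].

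Our programs compare and move distinct keys, use boundedly many pointers, and traverse lists one cell per step. They have no random access and no auxiliary fields in the cells.

**The Exact Speed of Elastic Certificates:** Our main result concerns programs whose pointers cut the lists into at most $s\ge3$ segments. The best time that EQDAs can certify for them is
$$\Theta\big(n^{1+1/(s-2)}\big).$$
The upper bound needs two quantified variables and conjunctions of comparisons, the formula lattice implemented in [1]. The lower bound holds for every fixed number of variables and every fixed finite set of data formulas, even if the automaton changes arbitrarily with the control state. Thus insertion sort is optimal for three segments, and four segments give $n^{3/2}$. No fixed numbers of pointers and variables give $n^{1+o(1)}$.

**Optimal Sorting with General QDAs:** Our second result shows that elasticity is the cause of this loss. In the same model, we give a program for which four-variable QDAs certify time $O(n\log n)$. Their only inelastic feature is adjacency. The program uses keys that it has already sorted to let a universal invariant bound the number of runs that remain to be merged.

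**Related Work:** Karbyshev et al. [6] prove that a given program has no universal invariant by exhibiting an abstract execution that no such invariant excludes. Padon et al. [7] study when the existence of an invariant is decidable, and Feldman et al. [8] bound the cost of inferring one. These works concern finding an invariant for a given program. We know of no earlier bound on the time that such invariants can certify over all programs for a task. Our proof also builds an abstract execution, and its notion of a view follows view abstraction [9].

Our elastic upper bound uses the idea of Bentley and Saxe [10] of maintaining $h$ components at amortized cost $O(n^{1/h})$; see [11] for recent developments. Their matching lower bound concerns schemes that rebuild components as a whole. We cannot assume this, since a segment may contain anything that a $k$-variable invariant describes. Time-space tradeoffs for sorting [12] do not apply either, because they assume read-only input. We borrow undetermined "gas" keys from McIlroy's adversary for quicksort [13]. Our adversary additionally turns determined keys back into gas.

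## 2 Overview

**Certificates:** Insertion sort keeps a sorted list, a cursor into it, and a list of unread cells. These form three segments. The invariant says that the first list is sorted and that its keys before the cursor are smaller than the key being inserted. The segment lengths give a quadratic ranking function. With a second, shorter sorted list, one can collect $\sqrt n$ keys at a time and merge them into the long list. This takes time $O(n^{3/2})$.

**What Elastic Invariants Forget:** Suppose that $k$ cells of a segment may hold arbitrary keys from some interval without violating a $k$-variable elastic invariant. Then *all* cells of that segment may do so. An adversary can therefore undo the work invested in a sorted segment by hiding $k$ undetermined cells in it. Elasticity also lets the adversary push these cells far from every pointer, so that the program needs a long traversal to reach them. To amortize such traversals, the program must keep segments of many different lengths, and it has only $s$ segments.

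**What Adjacency Adds:** Let $F$ be a sorted list. The statement "no two of these keys lie between two adjacent keys of $F$" is universal, and it bounds the number of those keys in terms of $|F|$. Applied to keys that separate the runs of a merge sort, it makes the number of runs visible to the ranking function.

## 3 Programs, Automata and Certificates

As in [1], we write the lists of a program one after another as a single word. A *configuration* consists of $n$ cells with pairwise distinct rational keys, $r$ pointers, and a control state from an arbitrary set. Each pointer is nil or is on a cell. The *skeleton* of a configuration consists of $n$, the pointer positions and the control state. A cell is *pointed* if a pointer is on it. A *segment* is a maximal nonempty sequence of consecutive unpointed cells.

A *program* has an initial skeleton $\sigma_n$ for each $n$, and a set of halting skeletons. In any other skeleton it takes a *step*, determined by the skeleton and the relative order of the keys in the pointed cells. A step may:

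- permute the pointed cells and the segments, moving each segment as a whole;
- set each pointer to nil, to a previously pointed cell, or to the first or last cell of a previous segment;
- change the control state.

This covers traversing, relinking and splicing singly or doubly linked lists, swapping keys, and arbitrary computation on counters. It also covers arrays whose indices are copied, incremented and decremented.

A QDA with $k$ variables is a deterministic finite automaton with a partial transition function. Given a placement of $y_1,\dots,y_k$ on distinct cells, it reads, for each cell, the pointers and the variable on that cell. A letter with neither is *blank*. Each state carries a Boolean combination of comparisons between the keys at the variables and pointers. (Appendix A treats other data formulas.) A configuration is accepted if, for every placement, the run exists and the formula at its last state holds. The QDA is *elastic* if all its blank transitions are self-loops. We always assume $n\ge k$.

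An *annotation* assigns a QDA $\mathcal A_\sigma$ to each skeleton $\sigma$. A configuration is *allowed* if the automaton of its skeleton accepts it. Write $\sigma\to\sigma'$ if a step takes some allowed configuration with skeleton $\sigma$ to one with skeleton $\sigma'$. A skeleton is *reachable* if a $\to$-path leads to it from an initial skeleton.

The annotation is a *certificate for time $T(n)$* if:

1. every configuration with skeleton $\sigma_n$ is allowed;
2. a step from an allowed configuration with a reachable skeleton leads to an allowed configuration;
3. every allowed configuration with a reachable halting skeleton is sorted;
4. every $\to$-path from $\sigma_n$ has at most $T(n)$ edges.

Condition 4 says exactly that there is a ranking function on the reachable skeletons with initial value at most $T(n)$. We do not restrict this function or the map $\sigma\mapsto\mathcal A_\sigma$, so all arithmetic reasoning about lengths and counters is free.

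The *width* of a certificate is the largest number of segments in a reachable skeleton. It is at most $r+1$.

## 4 Certifying Sorting Using Elastic QDAs

The routine $\mathrm{Merge}(A,B)$ moves a sorted list $A$ into a sorted list $B$. A cursor starts at the head of $B$. While $A$ is nonempty, the cursor advances if it is not nil and its key is smaller than the first key of $A$. Otherwise the first cell of $A$ is relinked before the cursor, or at the end of $B$ if the cursor is nil.

Both actions preserve the following invariant: $A$ and $B$ are sorted, and the keys of $B$ before the cursor are smaller than all keys of $A$. This is a two-variable elastic property. Each action shortens $A$ or the part of $B$ from the cursor on. Hence every $\to$-path through the routine has length $O(|A|+|B|+1)$.

**Theorem 1.** *For every $s\ge3$, some program with $s+1$ pointers has an elastic certificate of width at most $s$ for time $O(n^{1+1/(s-2)})$. It uses two variables and conjunctions of comparisons.*

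*Proof.* Let $h=s-2$ and $b=\lceil n^{1/h}\rceil$. Keep the input list and sorted lists $S_0,\dots,S_h$, each with a head pointer. In iteration $i=1,\dots,n$, move one input cell to $S_0$. Then, for $j=0,\dots,h-1$, call $\mathrm{Merge}(S_j,S_{j+1})$ if $b^j$ divides $i$ or $i=n$.

The invariant says that all $S_j$ are sorted, and it includes the invariant of the current merge. At the end, $S_h$ holds all cells. The list $S_0$ contributes no segment, every other list contributes at most one, and the cursor adds at most one. So the width is at most $h+2$.

The list lengths between merges do not depend on the keys. There are at most $\lceil n/b^j\rceil$ merges from $S_j$, each involving at most $b^{j+1}$ cells. The total is $O(nb)$. ∎

## 5 A Matching Lower Bound for Elastic QDAs

Fix $k\ge2$, $r$ and $s\ge3$, and put $h=s-2$ and $q=ks$. Fix a program with $r$ pointers, and an elastic certificate for it with at most $k$ variables and width at most $s$. We construct a long $\to$-path. Throughout, $n$ is sufficiently large, and asymptotic constants depend only on $k,r,s$. We use the constants
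$$N_0=1,\quad N_{i+1}=qk^2(qN_i+r+1),\quad N=N_{q+1},\quad L=qN+2r,\quad K=3qL .$$

### Sketches

A *sketch* consists of a reachable skeleton, nonempty open intervals $R_0\subseteq\dots\subseteq R_h$ called *ranges*, and a label for each cell. A cell is either *solid*, labelled with a key, or *gas*, labelled with a *level* in $\{0,\dots,h\}$. Solid keys are distinct, and pointed cells are solid.

A *completion* gives each gas cell of level $j$ a key in $R_j$, keeping all keys distinct. A sketch is *valid* if all its completions are allowed.

A *view* is obtained by choosing a completion and at most $k$ unpointed cells. It records the segments of the chosen cells, from left to right, and the relative order of the keys in the chosen and pointed cells.

**Lemma 1.** *If every view of a sketch $S'$ is a view of a valid sketch $S$ with the same skeleton, then $S'$ is valid.*

*Proof.* Some configuration with this skeleton is allowed, so the run exists for every placement of the variables. By elasticity, its last state depends only on the sequence of non-blank letters.

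A placement in a completion of $S'$ determines a view. The same view of $S$ gives a placement in an allowed configuration, with the same non-blank letters and the same comparisons. Hence the final formula holds. ∎

**Lemma 2.** *The following operations preserve validity.*

- **Freeze.** *Make a gas cell solid, with an unused key in $R_0$.*
- **Narrow at level $j$.** *Choose a nonempty open interval $J\subseteq R_j$ contained in the range of every gas cell. Set $R_0=\dots=R_j=J$, and raise all levels below $j$ to $j$.*
- **Flood.** *In a segment with at least $k$ gas cells, let $j$ be the $k$-th highest of their levels, counting repetitions. Make the whole segment gas of level $j$.*
- **Thaw.** *If $R_0=R_j$ and an unpointed cell holds the only solid key in $R_j$, make it gas of level $j$.*
- **Rewrite.** *Let $I_1,\dots,I_p$ be disjoint open intervals containing no endpoint of a range. Delete a set of unpointed solid cells that includes every cell with a key in some $I_i$. Suppose there are distinct maximal stretches $W_1,\dots,W_p$ of consecutive deleted cells such that $W_i$ contains $k$ cells with monotone keys in $I_i$. In place of each $W_i$, insert solid cells with keys in $I_i$, monotone in the same direction, so that every segment regains its length.*

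*Proof.* Freezing and narrowing only remove completions.

For thawing, take a new completion. Apply an order automorphism of $\mathbb Q$ that is the identity outside $R_j$ and takes the key of the thawed cell to its old key. It preserves all ranges, so the result is an old completion with the same order.

For the other two operations we use Lemma 1. To realize a view, it suffices to give suitable keys to the chosen gas cells. Since ranges are open, we can perturb these keys to avoid the other solid keys, and then fill the remaining gas cells arbitrarily.

For flooding, transfer the chosen keys in the flooded segment, in order, to $k$ of its old gas cells of level at least $j$.

For rewriting, map the chosen cells inserted for $W_i$, in order, into the $k$ monotone cells of $W_i$. Map the other chosen cells to themselves. This preserves segments and left-to-right order. Some order automorphism that is the identity outside the $I_i$ takes the keys of the chosen inserted cells to the keys of their images. It fixes all surviving solid keys and preserves all ranges. Applying it to the keys of the chosen gas cells realizes the view in the old sketch. ∎

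A segment is *flooded* if it has at least $k$ cells and all are gas of one level. A sketch is *normal* if each segment is flooded or has fewer than $k$ gas cells. Gas cells in segments of the second kind are *isolated*. A *block* is a maximal sequence of consecutive unpointed solid cells. A normal sketch has at most $q$ blocks and fewer than $q$ isolated cells.

A *spring* consists of $k$ consecutive cells of a block with monotone keys, such that the closed interval spanned by these keys contains no other solid key and no endpoint of a range.

**Lemma 3 (Burying).** *Suppose that a normal valid sketch has no gas below level $j$, and that some block has at least $N$ keys in $R=R_j$. Let the* core *of a block extend from its first to its last cell with a key in $R$. There is a valid sketch that differs only as follows.*

- *Some cores have new keys, all in $R$.*
- *One cell $x$ in the core of the given block is gas of level $j$. It has more than $k$ cells of that core on each side, and the nearest $k$ on each side form a spring.*
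- *$R_0=\dots=R_j$ is a subinterval of $R$ containing no solid key.*

*Proof.* First narrow at level $j$ with $J=R$. Since there are at most $q$ blocks, there is an $i\le q$ such that no block has its number of keys in $R$ in $[N_i,N_{i+1})$. Call a block *rich* if this number is at least $N_{i+1}$. The given block is rich.

The keys of the other blocks and of the pointed cells cut $R$ into at most $qN_i+r+1$ open intervals. For each rich block, select $qk^2$ of its keys within one such interval.

Scan the selected keys in increasing order. Whenever an unserved block has collected $k^2$ keys since the previous service, serve it with those keys. Each service costs every other unserved block fewer than $k^2$ keys, so all rich blocks are served. This gives disjoint open subintervals of $R$, one per rich block. Each contains $k^2$ keys of its block and no solid key from outside the rich blocks.

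By the Erdős–Szekeres theorem [14], any sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$. We can therefore rewrite the core of every rich block into a monotone sequence of the same length within its interval.

The core of the given block has at least $N\ge2k+3$ cells. Let $x$ be a middle one. Narrow at level $j$ to an interval around its key whose closure contains no other solid key, and thaw $x$. ∎

**Lemma 4 (Padding).** *Let an isolated cell $x$ of a normal valid sketch have a spring immediately on each side, in a segment of length $\ell\ge K$. Preserving validity, we can lengthen these springs by up to $\ell/(2k)$ cells in total, while deleting equally many other cells of our choice from a longest block of the segment.*

*The new keys lie in the intervals spanned by the old springs, and $x$ again has a spring on each side. On either side of any gas cell, the number of cells of the segment does not decrease, or else remains at least $\ell/(4k)$.*

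*Proof.* Rewrite, using slightly enlarged open intervals around the two springs. A longest block has at least $\ell/k-1$ cells, of which at most $k$ belong to these springs, so enough cells can be deleted. At least $\ell/(2k)-1\ge\ell/(4k)$ of its cells remain. A side that does not contain this block loses nothing. ∎

### The Adversary

Put
$$D=\Big(\frac{n}{4sK}\Big)^{1/h},\qquad M_j=KD^j\quad(0\le j\le h),$$
so that $M_0=K$ and $M_h=n/(4s)$.

The adversary starts in $\sigma_n$, with all ranges equal to $(0,1)$ and all unpointed cells gas of level $h$. It plays in rounds, each of which ends with a normal valid sketch.

**The step.** A round begins with a step of the program. Pointed cells are solid, so this step is the same for all completions. Apply it to the sketch, freeze the at most $r$ newly pointed gas cells, and flood every segment with at least $k$ gas cells. The result is valid by condition 2 and Lemma 2.

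Now call a level $j\ge1$ *clear* if no segment has its length in $[M_{j-1},M_j)$. Call the round *crowded* if no level is clear and all segments have length at least $K$. If there is no clear level and the round is not crowded, it ends here.

**Rounds with a clear level.** Let $j$ be the least clear level. If fewer than $2sM_{j-1}$ solid keys lie in $R_j$, the round ends. Otherwise an *event of level $j$* occurs, in one of two ways.

(a) If some flooded segment of length at least $M_j$ has level below $j$, narrow at level $j$ to a subinterval of $R_0$ without solid keys.

(b) Otherwise freeze all gas below level $j$. As $j$ is clear, this affects at most $sM_{j-1}$ cells. The segments of length at least $M_j$ hold at least $sM_{j-1}-r\ge qN$ solid keys in $R_j$. So one of them, of length $\ell$, has a block with $N$ such keys. Bury a cell $x$ there at level $j$. If the segment now has $k$ gas cells, flood it. If not, pad each spring of $x$ by $\lfloor\ell/(4k)\rfloor$ cells, leaving at least $\ell/(4k)$ cells on each side of $x$.

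**Crowded rounds.** A *period* is a maximal sequence of consecutive crowded rounds. In the first round of a period, narrow at level $0$ so that $R_0$ has no solid key. A cell is *guarded* if it was buried during the current period and its segment has not been flooded since. In each crowded round, do the following.

(c) While some guarded cell has only $k$ cells of its segment on one side, pad the spring on that side by one cell. Delete a cell whose key is outside $R_0$ and which is in no spring of a guarded cell.

(d) If some block has at least $N$ keys in $R_0$, bury a cell there at level $0$. Flood its segment if that now has $k$ gas cells.

We check that (c) is always possible. After (d), at most $qN+r$ solid keys lie in $R_0$, so after the next step at most $L$ do. A longest block has at least $K/k-1>L+2k$ cells and contains at most two springs of guarded cells. Hence there is a cell to delete.

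The springs also persist. After each crowded round, a guarded cell has more than $k$ cells of its segment on each side, by Lemma 4 and $K/(4k)\ge k+1$. A step removes at most one cell from each end of a segment, so the springs stay unpointed. Their keys span intervals that lie in $R_1$ and avoid the closure of $R_0$. Freezing therefore adds no key to these intervals. Burying does not affect them either, because the springs are at the ends of their blocks and outside the cores.

**Stopping.** Let $c$ denote the current number of solid cells. The adversary stops after the first round that ends with $c>2n/3$. The program cannot halt earlier, since two gas cells can take keys in $R_0$ in either order, contrary to condition 3. The rounds follow a $\to$-path, so by condition 4 the adversary stops after some number $t\le T(n)$ of rounds.

### Counting the Rounds

Let $o_j$ be the number of solid keys outside $R_j$. Let $E_j$ be the number of events of level $j$, and put
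$$\Lambda=\sum_{j=1}^h E_jM_{j-1}.$$
We show that the program makes almost no progress within a period, that it needs many events, and that events are rare.

**Lemma 5.** *At the end of any round of a period, $c$ exceeds its value before the period by at most $K$.*

*Proof.* Let $c_0$ be that value, and let $g\le q$ be the number of guarded cells. After the initial narrowing, $o_0\le c_0+r$ and $g=0$. We claim that $o_0-Lg$ never increases afterwards.

Steps, freezing and (c) leave $o_0$ unchanged. Burying raises $o_0$ by at most $L$ and $g$ by one. Flooding cannot raise $o_0$. If a flood lowers $g$, it affects a segment with a guarded cell and so removes at least $K-k-2$ solid cells. At least $K-k-2-L\ge qL$ of these have keys outside $R_0$. This proves the claim.

Hence $c\le o_0+L\le c_0+r+qL+L\le c_0+K$. ∎

**Lemma 6.** $\Lambda=\Omega(n)$.

*Proof.* Let $\beta=n/3+2sM_{h-1}+4s\Lambda$, where $\Lambda$ counts only the events so far. We show by induction that, after every round but the last,
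$$o_j\le\beta-2sM_{j-1}\quad(1\le j\le h),\qquad\text{and}\qquad c\le\beta\ \text{ unless the round is crowded}.$$
By Lemma 5, this gives $c\le\beta+K$ after crowded rounds. The inequalities hold initially, when $c\le r$.

For $j\ge1$, only an event of level at least $j$ can increase $o_j$. All other actions preserve $R_j$ and create solid keys only inside it. This settles crowded rounds, and three cases remain.

*An event of level $j$ occurs.* Then
$$c\le\beta_{\rm old}+K+r+sM_{j-1}\le\beta_{\rm new}-2sM_{j-1}.$$
Since $o_i\le c$, this also gives the required bounds for $i\le j$.

*The least clear level is $j$, and no event occurs.* Then $c<o_j+2sM_{j-1}\le\beta$.

*No level is clear, and the round is not crowded.* Each of the $h$ intervals $[M_{j-1},M_j)$ contains the length of a segment, and a further segment is shorter than $K$. These $s-1$ segments have fewer than $n/4$ cells in total. There is only one other segment, so it has at least $3n/4-r$ cells. If it is flooded, then $c\le n/4+r\le\beta$. Otherwise $c>2n/3$, and the round is the last.

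This completes the induction. In the last round, either the event calculation applies or $c$ increases by at most $r$. Thus $2n/3<\beta+K+r$. Since $M_{h-1}=o(n)$, the lemma follows. ∎

**Lemma 7.** $\Lambda=O((n+t)/D)$.

*Proof.* Give solid cells weight $0$, and gas cells of level $j$ weight $j+1$. Let $\Gamma$ be the sum of all increases in the weights of individual cells during the play.

A weight decreases only when a cell is frozen or its level is lowered by a flood. At most $rt+s\Lambda$ cells are frozen. There are at most $s+1$ floods per round, and each lowers fewer than $k$ cells. The initial total weight is within $(h+1)r$ of the maximum possible. Therefore
$$\Gamma=O(t+\Lambda).$$

Fix $j\ge1$. Call a round *special* if it has an event of level above $j$ or contributes at least $M_j/2$ to $\Gamma$. There are at most $2\Gamma/M_j+\sum_{i>j}E_i$ special rounds.

Consider at most $M_j/(8k)$ consecutive rounds, none of them special. We claim that they contain fewer than $q$ events of level $j$.

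Each such event is of type (b) and ends with padding, since the other possibilities make the round special. Let $x$ be the cell it buries. By induction, $u$ rounds later within our sequence:

- $x$ is still isolated gas;
- its segment has length at least $M_j-2u$;
- it has at least $M_j/(4k)-u$ cells of its segment on each side.

Indeed, a step removes at most one cell from each end of the segment. By Lemma 4, padding cannot reduce a side below $(M_j-2u)/(4k)$. So no pointer reaches $x$. Apart from that, only an event of higher level could freeze $x$. Finally, flooding its segment would turn at least $M_j-2u-k\ge M_j/2$ solid cells into gas, making the round special.

The cells buried by these events are thus distinct and all isolated at the end of the sequence. There are fewer than $q$ isolated cells, which proves the claim.

Splitting the non-special rounds into such sequences gives
$$E_j=O\Big(1+\frac{t+\Gamma}{M_j}+\sum_{i>j}E_i\Big).$$
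Downward induction on $j$ yields $E_j=O(1+(t+\Gamma)/M_j)$. Hence
$$\Lambda=O\Big(M_{h-1}+\frac{t+\Gamma}{D}\Big)=O\Big(\frac{n+t+\Lambda}{D}\Big).$$
As $D\to\infty$, the term $\Lambda/D$ can be absorbed into the left side. ∎

**Theorem 2.** *Fix $k$, $r$ and $s\ge3$. If a program with $r$ pointers has an elastic certificate for time $T(n)$, with at most $k$ variables and width at most $s$, then*
$$T(n)=\Omega\big(n^{1+1/(s-2)}\big).$$
*In particular, no program with a bounded number of pointers has an elastic certificate with a bounded number of variables for time $n^{1+o(1)}$.*

*Proof.* Lemmas 6 and 7 give $n+t=\Omega(nD)$. Since $D=\Theta(n^{1/(s-2)})$ and $t\le T(n)$, the bound follows. For the last statement, take $s=\max(3,r+1)$. ∎

## 6 Certifying Optimal Sorting Using General QDAs

We now allow the automata to test adjacency. The program keeps a constant number of lists, with pointers to their first and last cells. One of them is a sorted list $Z$ that collects the output.

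### Counting Runs with a Universal Invariant

Fix a pointed *pivot* key and one of its two sides. Call the keys on that side *marks*, and those on the other side *items*. A list $F$ *bounds* a list $X$ if:

- **(B1)** $F$ is a sorted list of marks, and the marks in $X$ increase from left to right;
- **(B2)** $X$ is empty or begins with a mark, and items in adjacent cells of $X$ are in increasing order;
- **(B3)** if $X$ is nonempty, then so is $F$, and all marks of $X$ are below the last key of $F$;
- **(B4)** no two marks of $X$ are both below the first key of $F$, or both between the keys of two adjacent cells of $F$.

A four-variable QDA expresses this property. A *run* of $X$ is a mark together with the items that follow it before the next mark. By (B2), the items of each run are sorted.

**Lemma 8.** *Let $F$ bound $X$.*

1. *If $X$ is nonempty, then $F$ without its first cell bounds $X$ without its first run.*
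2. *Let $u<v$ be marks above all marks in $X$ and $F$, and let $B$ be a sorted list of items. Then $Fv$ bounds $XuB$.*

*Proof.* Conditions (B1) and (B2) are immediate in both parts.

For part 1, (B1) and (B4) show that every remaining mark exceeds the deleted key of $F$. If such a mark exists, then $F$ has another cell by (B3), so (B3) is preserved. Two remaining marks below the new first key would lie between two previously adjacent keys. So (B4) is preserved too.

For part 2, all marks of $XuB$ are below $v$. If $F$ is empty, $u$ is the only one. Otherwise, by (B3), it is the only one between the last key of $F$ and $v$. ∎

### Sorting a Batch

The routine $\mathrm{Batch}(P,V)$ receives a sorted list $P$ of marks and a list $V$ of items, with $|P|\ge2|V|$. It moves all their cells into $Z$. Its auxiliary lists start empty.

1. While $V$ is nonempty, remove the first two cells $u,v$ of $P$ and one cell $a$ of $V$. Append $ua$ to $X$ and $v$ to $F$. Afterwards, merge the rest of $P$ into $Z$.
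2. While $X$ is nonempty, make a *pass*. A pass repeats the following until $X$ is empty:
   - Detach the first run $uA$ of $X$, and move the first cell of $F$ to the end of a list $G$.
   - If $X$ is now empty, merge $A$ and then $u$ into $Z$.
   - Otherwise detach the next run $vB$, and move the next cell of $F$ to $G$. Call $\mathrm{Merge}(A,B)$. Append $uB$ to $X'$ and $v$ to $F'$.

   At the end of the pass, merge $G$ and $F$ into $Z$, and rename $X',F'$ as $X,F$.
3. Merge $F$ into $Z$.

In part 1, the invariant says that $Z$ is sorted, $F$ bounds $X$, $V$ consists of items, and $P$ is a sorted list of marks above all marks of $X$ and $F$. During a pass, it says that:

- $F$ bounds $X$, and $F'$ bounds $X'$;
- $Z$ and the concatenation $GF$ are sorted, and $A,B$ are sorted lists of items;
- the following groups are in increasing order, omitting any that are absent: the marks of $X'$ and $F'$, then $u$, then $v$, then the marks of $X$.

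To detach a run, a cursor walks to the next mark or the end of $X$, under the additional invariant that the cells it has passed after the first are items. One step then cuts off the run and moves the first cell of $F$. During a merge, we add the invariant of Section 4. By Lemma 8, these assertions are inductive.

**Theorem 3.** *Some program with a constant number of pointers has a certificate for time $O(n\log n)$ consisting of four-variable QDAs.*

*Proof.* First consider any $\to$-path through Batch, and let $m$ be the total number of cells in $P$, $V$ and $Z$ on entry.

Detaching and merging runs takes time linear in their lengths. A pass also makes at most four merges into $Z$. So each pass takes $O(m)$ steps, as do parts 1 and 3.

By (B3), $F$ is nonempty whenever a run is detached. The list $F'$ gains one cell for every two removed from $F$. Thus each pass at least halves $|F|$, and no pass starts with $F$ empty. These facts concern only the skeletons on the path. The path therefore has length $O(m\log m)$.

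The main program first merges five input cells into $Z$, one at a time, or all of them if there are fewer. While input remains, it performs the following stage, where $z=|Z|$ and $a=\lfloor(z-1)/4\rfloor$.

- Split $Z$ by counting into its first $2a$ cells $P_-$, a pivot, and the remaining cells $P_+$. Then $|P_+|\ge2a$, and $Z$ is empty.
- Take $a$ input cells, or all that remain if there are fewer. Put those below the pivot into $V_-$ and the others into $V_+$.
- Call $\mathrm{Batch}(P_-,V_+)$, with the keys below the pivot as marks.
- Call $\mathrm{Batch}(P_+,V_-)$, with the keys above the pivot as marks.
- Merge the pivot into $Z$.

The invariant records that $P_-$ and $P_+$ are sorted, and on which side of the pivot each of the four lists lies. This supplies the preconditions of both calls.

Every assertion used is a conjunction of universal statements about at most four cells and the pivot. Their guards involve only order, adjacency and pointers, so a four-variable QDA expresses the conjunction. When the input is exhausted, the sorted list $Z$ contains all cells.

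On every $\to$-path, a stage takes $O(z\log z)$ steps. Each stage but the last increases $|Z|$ by $a\ge z/8$. Summing over the stages gives $O(n\log n)$. ∎

By Theorem 2, no elastic annotation with boundedly many variables certifies this time bound, whether for this program or for any other in our model.

**Future Work:** Our lower bound uses the fact that a pointer needs many steps to reach a buried cell. We leave open whether a similar bound holds for arrays with random access and swaps. It would also be interesting to know what becomes certifiable when cells carry auxiliary fields.

## Appendix A

Theorem 2 also holds when the keys come from any infinite ordered domain and the automata use a fixed finite set of data formulas from an arbitrary theory. The program still only compares and moves keys.

Fix $n$. By Ramsey's theorem, there are $n$ keys on which the truth of each of these formulas depends only on the relative order of its arguments. Replace each formula with the corresponding Boolean combination of comparisons.

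A configuration with rational keys is now allowed exactly when the order-isomorphic configuration on the $n$ chosen keys was allowed before. Steps commute with order isomorphisms. Hence conditions 1–3 of a certificate are preserved, and no new $\to$-path appears. The proof of Theorem 2 applies with the same constants.
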